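\documentclass[11pt]{amsart}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsfonts,amssymb,amsthm}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\eps}{\varepsilon}
\newcommand{\hC}{\widehat{C}}
\newcommand{\hG}{\widehat{G}}
\newcommand{\hX}{\widehat{X}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\MM}{\mathcal{M}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\obs}{\mathrm{obs}}
\let\geq\geqslant
\let\leq\leqslant

\theoremstyle{plain}
\newtheorem{theo}{Theorem}[section]
\newtheorem{defi}[theo]{Definition}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{lemm}[theo]{Lemma}
\numberwithin{equation}{section}

\begin{document}

\title[Substitution histories from one sequence]{One sequence determines its substitution history in models with CpG influence}
\author{Claude}
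\date{Autonomous unpublished manuscript}

\begin{abstract}
We study Rzhetsky-Nei substitution models with CpG influence whose rates are unknown and vary in time. We prove that the word frequencies of a single present sequence determine the whole past of the rates, in two settings. In the first one, the ten rates are arbitrary positive step functions of time. In the second one, the model is of Tamura-Nei type with symmetric CpG influence, and its rates are arbitrary positive piecewise analytic functions. No ancestral or homologous sequence is used, and there are no exceptional values of the parameters. As a consequence, a phylogeny whose adjacent edges have different rates is determined, with its root, its edge lengths and its rates, by the word frequencies of its leaves taken one at a time. For finitely many changes of the rates, we give consistent estimators of their number, dates and values, and asymptotic confidence intervals for almost every parameter.
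\end{abstract}

\maketitle

\section*{Introduction}

Evolutionary times are measured by comparing homologous sequences. When the sites are independent and identically distributed there is no other way: one sequence reveals only its base composition, and three numbers cannot record a history. Accordingly, the identifiability theorems of phylogenetics start from the joint distribution of several sequences, either aligned, see \cite{chang,kaehler}, or summarized by their word counts, see \cite{ars}. In the two-state model with independent sites, the counts of the words of a fixed length do not even allow a consistent estimation of the tree, see \cite{flr}.

In vertebrates the sites are far from independent, because CpG dinucleotides mutate quickly. Duret and Galtier \cite{dg} modelled this effect, and B\'erard, Gou\'er\'e and Piau \cite{bgp} embedded their model in an exactly solvable class. Falconnet \cite{falconnet} built estimators and confidence intervals for the time separating two aligned sequences in this class. He assumed that the rates are constant and known, and left open the estimation of the CpG rate. Likelihood and Bayesian methods for dependent sites are studied in \cite{lh,bg,ms}, and a past change of the CpG rate is inferred from repeated elements in \cite{aph}. All these estimation methods rely on alignments.

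The work closest to ours is by Arndt, Burge and Hwa \cite{abh}. Using a closure approximation, they fit constant rates to the dinucleotide frequencies of one sequence at equilibrium. They also observe that phylogenies based on such frequencies, the genomic signatures of \cite{kb}, lack a supporting theory, and they suggest that neighbour dependence might provide one.

Our aim is to prove that, under CpG influence, one sequence carries its complete history. Its word frequencies determine the present rates, all the earlier rates, and the dates at which they changed. Divergence times and rooted trees can then be identified without comparing any two homologous sites. We know of no earlier result of this kind for substitution processes.

The proof rests on the following observation. If $n$ consecutive thymines were all produced by the CpG mechanism, they were produced from left to right. When $n$ is large, the last one is therefore very recent, and the next site was a guanine a moment ago. What became of this guanine reveals the present rates. The origin of a thymine cannot be observed, but we recover the relevant quantities by analytic continuation of the generating functions of the runs of cytosines. We then undo the most recent part of the evolution and repeat. This scheme is borrowed from inverse problems. Our generating functions play the role of Weyl functions at high energy, see \cite{simon}, and we proceed layer by layer as in \cite{kv}. Similar questions are studied in population genetics for the history of the size of a population, see \cite{mfp,bs}.

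Section~\ref{sect:mode} presents the models and section~\ref{sect:main} states the results. The organization of the proofs is described at the end of section~\ref{sect:main}.

\section{Models with influence and varying rates} \label{sect:mode}

\subsection{Rzhetsky-Nei models with CpG influence (RN+CpG)}

A sequence is an element of $\{A,T,C,G\}^\Z$. The pyrimidines are $Y=\{C,T\}$ and the purines are $R=\{A,G\}$. Each site moves to the letter $x$ at rate $v_x$ if this changes its class, $Y$ or $R$, and at rate $w_x$ otherwise. In addition, each dinucleotide $CG$ moves to $TG$ at rate $r$ and to $CA$ at rate $r'$. We write $\theta$ for the vector of these ten rates, and
\[
v_Y=v_C+v_T,\quad v_R=v_A+v_G,\quad w_Y=w_C+w_T,\quad w_R=w_A+w_G.
\]
A change of clock can never be detected, so we fix the unit of time by requiring that $v_Y+v_R=4$. This agrees with the unit of \cite{falconnet}.

\begin{defi}
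A history is a function $t\mapsto\theta(t)$ on $(-\infty,0]$ with $v_Y+v_R=4$, whose coordinates are bounded above, bounded below by a positive constant, and piecewise analytic. The last condition means that $(-\infty,0]$ has a locally finite partition into intervals $(a,b]$, on each of which $\theta$ is the restriction of a function analytic near the closure of the interval.
\end{defi}

Time $0$ is the present. We say that a history is of type TN+CpG if, at all times,
\[
v_Cw_T=v_Tw_C,\qquad v_Aw_G=v_Gw_A,\qquad r=r'.
\]
These are the Tamura-Nei models with symmetric CpG influence. They include the Jukes-Cantor (JC+CpG), Kimura, Tamura and HKY models with this influence.

Taking the reverse complement of the sequence gives another RN+CpG model, in which $A$ and $T$, $C$ and $G$, and $r$ and $r'$ are exchanged. We call this the mirror symmetry. It preserves step histories and TN+CpG histories.

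\subsection{Main properties}

We need two properties, which are variants of results of \cite{bgp}.

First, observe $n\geq2$ consecutive sites, and forget the difference between $A$ and $G$ at the first site and between $C$ and $T$ at the last one. Inspection of the rates shows that what remains is an irreducible finite Markov chain, whose generator $Q_n(\theta)$ is linear in $\theta$. Its distribution $m_n$ solves
\begin{equation} \label{eq:window}
\dot m_n(t)=m_n(t)\,Q_n(\theta(t)),
\end{equation}
where the dot denotes the derivative in time. Since the rates are bounded above and below, there is only one solution on $(-\infty,0]$ made of probability vectors. Thus a history defines a unique distribution for the sequence $X(t)$. We write $\mu_\theta$ for the distribution of $X(0)$. If $\theta$ is constant up to some time, the sequence is at equilibrium up to that time.

Second, the process can be built as follows. This refines the encoding of dinucleotides used in \cite{falconnet}. Let $\hX_i$, for $i\in\Z$, be independent Markov chains with the rates $v_x$ and $w_x$ only. Attach to each bond $(i,i+1)$ four independent Poisson clocks: two marking clocks with rates $r$ and $r'$, and two erasing clocks with rates $w_C$ and $w_G$.
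\begin{itemize}
\item When the bond carries an unmarked $C$ followed by an unmarked $G$, the clock of rate $r$ marks the $C$ and the clock of rate $r'$ marks the $G$.
\item The clock of rate $w_C$ erases the mark of a $C$ at site $i$, and the clock of rate $w_G$ erases the mark of a $G$ at site $i+1$.
\item The mark of a site also disappears when the chain $\hX$ of this site jumps.
\end{itemize}
Write $D$ for a marked $C$ and $E$ for a marked $G$. Reading $D$ as $T$ and $E$ as $A$, one gets a process $X$ with the required rates. A site leaves the states $D$ and $E$ at the respective rates
\[
\gamma=v_R+w_Y,\qquad \gamma'=v_Y+w_R .
\]
Call $D$ at site $i$ and $E$ at site $i+1$ the marks of the bond $(i,i+1)$. Both are absent when $\hX_i\ne C$ and $\hX_{i+1}\neq G$, which happens at arbitrarily remote times. Hence they are well defined, and they are functions of $\hX_i$, of $\hX_{i+1}$ and of the clocks of this bond. In particular $X(0)$ is $2$-dependent, and its word frequencies almost surely determine $\mu_\theta$.

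\subsection{Notations}

Besides the four letters, we use the symbols $Y$, $R$, $D$, $E$, $\hC$ and $\hG$. The letters refer to $X$, while $\hC$ and $\hG$ refer to $\hX$. In terms of indicator functions,
\[
C=\hC-D,\qquad G=\hG-E .
\]
For a word $W$ in these symbols, $(W)_t$ is the probability of reading $W$ at a given position at time $t$. We often omit $t$. A word is \emph{left closed} unless it begins with $A$, $G$ or $E$, and \emph{right closed} unless it ends with $T$, $C$ or $D$. The letter $M$ denotes constants which depend only on the history and may change from line to line.

\begin{lemm} \label{lemm:basic}
There is a constant $\alpha\in(0,1]$ such that the following holds at all times.
\begin{itemize}
\item[\rm(i)] If $U$ is right closed and $V$ is left closed, then $(UV)=(U)(V)$.
\item[\rm(ii)] For every $n$, $(D^n)\leq M^n/n!$ and $(E^n)\leq M^n/n!$.
\item[\rm(iii)] If $U$ is right closed, then $(UGV)\geq\alpha\,(U)(\hG V)$ for every $V$.
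\item[\rm(iv)] For every $n$, $(D^nCG)\geq\alpha\,(D^nY)$.
\end{itemize}
\end{lemm}

\begin{proof}
In (i), the two words depend on disjoint sets of chains and clocks.

For (ii), suppose that sites $1$ to $n$ are in state $D$ at time $t$, and let $t_i$ be the time at which the current mark of site $i$ was put. Site $i+1$ was a $G$ at time $t_i$, hence $t_1<\dots<t_n$. On the bond $(i,i+1)$, the clock of rate $r$ rang at $t_i$ and the clock of rate $w_C$ has not rung since. The mean number of increasing $n$-tuples with this property is
\[
\frac1{n!}\Big(\int_{-\infty}^tr(\tau)\exp\Big(-\int_\tau^tw_C\Big)\,d\tau\Big)^n .
\]
This gives the first bound, and the second one is its mirror image.

Call a bond clean at time $t$ if, for each of its two marks, the erasing clock rang more recently than the marking clock. This event depends only on the clocks of the bond, its probability is at least some constant $\beta>0$, and it implies that both marks are absent. The word $U\hG V$ does not depend on the clocks of the bond to the left of $\hG$. Hence $(UGV)\geq\beta\,(U\hG V)$, and (iii) follows from (i).

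Likewise, $(D^nCG)\geq\beta\,(D^n\hC)(\hG)$, and $(\hG)$ is bounded below. The word $D^n$ depends on $\hX_{n+1}$ only through the path obtained by merging $C$ and $T$. The rates of exit from $C$ and $T$ towards each purine agree. So, given the merged path, a sojourn in $Y$ begins at $C$ with probability $v_C/v_Y$ and continues with the rates $w_C$ and $w_T$. Therefore
\[
(D^n\hC)\geq\min\{\inf v_C/v_Y,\ \inf w_C/w_Y\}\,(D^nY),
\]
which proves (iv).
\end{proof}

\section{Summary of main results} \label{sect:main}

Our main result is the following.

\begin{theo} \label{theo:main}
Let $\theta$ and $\tilde\theta$ be two histories. Assume that
\begin{itemize}
\item[\rm(a)] both are step functions, or that
\item[\rm(b)] both are of type TN+CpG.
\end{itemize}
If $\mu_\theta=\mu_{\tilde\theta}$, then $\theta(t)=\tilde\theta(t)$ for every $t\leq0$.
\end{theo}

The number of pieces is unknown and may be infinite. The CpG influence is essential, since $\mu_\theta$ would be a product measure if $r=r'=0$. Some restriction such as (a) or (b) is needed as well, see proposition~\ref{prop:gauge}.

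The proof gives formulas. For instance, let $F_W(z)=\sum_{n\geq0}(C^nW)_0\,(-z)^n$. For left closed $W$, this series extends to a meromorphic function of $z$. In the JC+CpG model, where $v_x=w_x=1$, the present CpG rate is
\begin{equation} \label{eq:formula}
r(0)=\lim_{z\to+\infty}\frac{2\,F_R(z)^2}{z\,F_Y(z)\,F_{CG}(z)},
\end{equation}
whatever its earlier values were.

We turn to trees. By a phylogeny we mean a finite rooted tree with labelled leaves, in which vertices with one child are allowed. Each edge has a positive length and a vector of positive rates with $v_Y+v_R=4$. An infinite stem, with its own rates, ends at the root, so that the root sequence is at equilibrium. The phylogeny is \emph{reduced} if any two edges with a common vertex, the stem included, have different vectors of rates.

\begin{theo} \label{theo:tree}
Two reduced phylogenies which give the same marginal distribution to each leaf have the same rooted tree, the same edge lengths and the same rates.
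\end{theo}

No molecular clock and no outgroup are assumed, and the data may come from unrelated parts of the genomes. In the JC+CpG model, a phylogeny is reduced when $r$ takes different values on adjacent edges.

Our last result concerns a sequence of finite length $N$. Let $\HH_k$ be the set of step histories with exactly $k$ jumps. Such a history is described by $k+1$ vectors of rates and $k$ durations, so $\HH_k$ is an open set of dimension $d=10k+9$.

\begin{theo} \label{theo:stat}
There is an estimator $\widehat\theta_N$, computed from $X_1(0),\dots,X_N(0)$, with the following properties for every $k$.
\begin{itemize}
\item[\rm(i)] For every $\theta\in\HH_k$, almost surely, $\widehat\theta_N$ belongs to $\HH_k$ for large $N$ and converges to $\theta$.
\item[\rm(ii)] For $\theta$ outside a closed subset of $\HH_k$ of Lebesgue measure zero, $\sqrt N(\widehat\theta_N-\theta)$ converges in distribution to a centered normal law. Its covariance matrix $\Sigma(\theta)$, given by \eqref{eq:cov}, is positive definite and continuous in $\theta$.
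\end{itemize}
Likewise, every reduced phylogeny is estimated in a strongly consistent way from $N$ consecutive sites of each leaf, homologous or not.
\end{theo}

In case (ii), let $\zeta$ be the quantile of order $1-\eta/2$ of the standard normal law. By Slutsky's lemma, the interval centered at the $i$th coordinate of $\widehat\theta_N$ with half-width
\[
\zeta\,\sqrt{\Sigma_{ii}(\widehat\theta_N)/N}
\]
contains the corresponding duration or rate with probability tending to $1-\eta$.

These results are asymptotic. Remote times have an exponentially small effect on the frequency of each word, and we give no bound on the length $N$ needed in practice. We do not treat the other YpR influences of \cite{bgp}.

In section~\ref{sect:evol}, we introduce the generating functions of the runs of marks and derive their evolution. In section~\ref{sect:bounds}, we bound their ratios for large values of the variable. We prove theorems~\ref{theo:main} and~\ref{theo:tree} in section~\ref{sect:proofs}, and theorem~\ref{theo:stat} in section~\ref{sect:stat}. The appendix describes histories which cannot be distinguished.

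\section{Evolution of the runs of marks} \label{sect:evol}

In this section and the next one, we fix a history and we extend it slightly beyond time $0$ by analytic continuation. For every word $W$, let
\[
Z(W)=Z_t(W;z)=\sum_{n\geq0}(D^nW)_t\,z^n .
\]
By lemma~\ref{lemm:basic}(ii), this is an entire function of $z$.

\subsection{Observable ratios}

The marks are hidden, but the ratios of the functions $Z$ can be computed from the distribution of $X(t)$.

\begin{lemm} \label{lemm:obs}
If $W$ is left closed, then, as power series in $z$,
\[
\sum_{n\geq0}(C^nW)\,(-z)^n=\frac{Z(W)}{1+zZ(\hC)} .
\]
\end{lemm}

\begin{proof}
Write $-C=D-\hC$ at each of the first $n$ sites and expand. Each term is a word $D^{n_1}\hC\cdots D^{n_k}\hC D^{n_0}W$ with the sign $(-1)^k$. By lemma~\ref{lemm:basic}(i), its probability factorizes after each $\hC$. The sum is thus $\sum_k(-zZ(\hC))^kZ(W)$.
\end{proof}

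We also need complex times.

\begin{lemm} \label{lemm:holo}
There are $\omega>0$ and a complex disc centered at $0$ with the following property. If a word $W$ of length $n\geq1$ contains $D^m$ or $E^m$, where $m\geq0$, then $t\mapsto(W)_t$ is holomorphic on the disc and bounded there by $M^n(m!)^{-\omega}$.
\end{lemm}

\begin{proof}
The letters $\hX_0,\dots,\hX_{n+1}$ and the marks of the bonds between them form a finite Markov chain. Its generator is holomorphic on a fixed disc, with norm at most $Mn$. Hence $(W)_t$ is holomorphic on this disc and bounded by $M^n$. On the real diameter it is at most $M^m/m!$. The two constants theorem (see \cite{ransford}) states that a holomorphic function bounded by $M_1$ on a half-disc, and by $M_2\leq M_1$ on its diameter, is bounded by $M_1^{1-\omega}M_2^{\omega}$ wherever the harmonic measure of the diameter is at least $\omega$. This gives the result on the disc of half the radius.
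\end{proof}

In particular, $Z_t(W;z)$ is jointly holomorphic for $t$ near $0$ and every $z$.

\subsection{A closed linear system}

From now on, $0<\eps\leq1$ and $z$ moves with time:
\begin{equation} \label{eq:z}
z(t)=\eps^{-2}\exp\int_0^t\gamma,\qquad\mbox{so that}\qquad \dot z=\gamma z .
\end{equation}
We write $\dot Z(W)$ for the derivative of $t\mapsto Z_t(W;z(t))$.

\begin{prop} \label{prop:system}
For $t$ near $0$ and every $b\geq0$,
\begin{align}
\dot Z(RE^b)&=rz\,Z(CGE^b)+v_RZ(YE^b)-(v_Y+b\gamma')Z(RE^b), \label{eq:R}\\
\dot Z(YE^b)&=v_YZ(RE^b)-(v_R+b\gamma')Z(YE^b)+r'Z(CGE^{b-1}), \label{eq:Y}\\
\dot Z(C)&=v_CZ(R)+w_CZ(Y)-\gamma Z(C)-rZ(CG), \label{eq:C}\\
\dot Z(CGE^b)&=v_CZ(RGE^b)+w_CZ(YGE^b)+v_GZ(CYE^b) \label{eq:CG}\\
&\quad+w_GZ(CRE^b)-(\gamma+\gamma'+r+r'+b\gamma')Z(CGE^b). \notag
\end{align}
The last term of \eqref{eq:Y} is absent when $b=0$. Furthermore, for $B\in\{Y,R\}$,
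\begin{align}
Z(BGE^b)&=(\hG E^b)\,Z(B)-Z(BE^{b+1}), \label{eq:clos1}\\
Z(CBE^b)&=(BE^b)\Big(Z(C)+\frac{Z(Y)+Z(R)}z\Big)-\frac{Z(BE^b)}z . \label{eq:clos2}
\end{align}
\end{prop}

\begin{proof}
We write the forward equation of $(D^nW)$, multiply it by $z^n$ and sum. The run $D^n$ is destroyed at rate $n\gamma$, and this loss cancels with the derivative of $z^n$.

A mark $D$ is only put in front of a $G$. So the run $D^n$ can only be completed at its last site, and only if the first site of $W$ is a $G$. Among our four words this is possible for $RE^b$ alone, and it gives the first term of \eqref{eq:R}. In the same way, $E^b$ is destroyed at rate $b\gamma'$ and can only be completed at its first site, behind a $C$. This gives the last term of \eqref{eq:Y}.

The other terms come from the CpG moves out of $CG$, and from the action of the one-site generator on indicator functions, which is
\begin{equation} \label{eq:rules}
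\begin{aligned}
Y&\mapsto v_YR-v_RY, & C&\mapsto v_CR+w_CY-\gamma C,\\
R&\mapsto v_RY-v_YR, & G&\mapsto v_GY+w_GR-\gamma'G .
\end{aligned}
\end{equation}

Identity \eqref{eq:clos1} follows from $G=\hG-E$ and lemma~\ref{lemm:basic}(i). For left closed $W$, the relation $C=\hC-D$ gives
\[
Z(CW)=(W)\,Z(\hC)-\big(Z(W)-(W)\big)/z .
\]
Take $W=BE^b$, and eliminate $Z(\hC)$ using the case of the empty word, for which $Z$ equals $Z(Y)+Z(R)$. This is \eqref{eq:clos2}.
\end{proof}

\subsection{Evolution of the ratios}

Introduce
\[
\nu=\frac{Z(R)}{Z(Y)},\quad p=\frac{Z(C)}{Z(Y)},\quad q=\frac{Z(YG)}{Z(Y)},\quad s=\frac{Z(CG)}{Z(Y)},\quad g=\frac{Z(RG)}{Z(R)},
\]
and
\[
c=s-pq,\qquad \varphi=v_G\,(Y)+w_G\,(R),\qquad \psi=(v_G-w_G)\,\frac{(Y)\,\nu-(R)}z .
\]
By \eqref{eq:Y}, $\dot Z(Y)/Z(Y)=v_Y\nu-v_R$. By \eqref{eq:clos2},
\[
v_GZ(CY)+w_GZ(CR)=(\varphi p+\psi)\,Z(Y).
\]
The argument of proposition~\ref{prop:system} also gives
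\[
\dot Z(YG)=v_YZ(RG)+\varphi Z(Y)-(v_R+\gamma')Z(YG)-r'Z(CG).
\]
Combining these with the case $b=0$ of the proposition, we get
\begin{align}
\dot\nu&=rzs+(1+\nu)(v_R-v_Y\nu), \label{eq:nu}\\
\dot p&=(v_C-v_Yp)\,\nu+w_C-w_Yp-rs, \label{eq:p}\\
\dot q&=v_Y(g-q)\,\nu+\varphi-\gamma'q-r's, \label{eq:q}\\
\dot s&=(v_Cg-v_Ys)\,\nu+w_Cq+\varphi p+\psi-(w_Y+\gamma'+r+r')s . \notag
\end{align}
Since $\dot c=\dot s-q\dot p-p\dot q$,
\begin{equation} \label{eq:c}
\begin{aligned}
\dot c={}&-v_Y\nu c+(v_C-v_Yp)(g-q)\,\nu-(w_Y+\gamma')c\\
&-rs(1-q)-r's(1-p)+\psi .
\end{aligned}
\end{equation}

\section{Bounds for long runs} \label{sect:bounds}

For a function $f$ of $t$ which depends on $\eps$, we write $f=\OO(\eps^k)$ if $f$ and each of its derivatives, evaluated at $t=0$, are $O(\eps^k)$ when $\eps\to0$. Such bounds can be multiplied and differentiated. This section is devoted to the following result.

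\begin{prop} \label{prop:bounds}
The functions $\eps\nu$, $1/(\eps\nu)$, $p$, $q$, $s$ and $g$ are $\OO(1)$.
\end{prop}

We rescale the system of proposition~\ref{prop:system} and show that its principal part has a simple dominant eigenvalue. Positivity places the solution in a cone around the dominant direction. The solution then remains in a larger cone for complex times, and Cauchy's inequalities bound the derivatives.

\subsection{Runs of guanines}

Consider the entire function
\[
\Phi_t(u)=1-u\sum_{b\geq0}(\hG E^b)_t\,(-u)^b .
\]

\begin{lemm} \label{lemm:zero}
For real $t$, $\Phi_t$ has a simple zero $u_t>0$ and no zero of smaller modulus. The number $u_t$ is continuous in $t$. For $U\in\{R,CG\}$ and every $z\geq0$,
\begin{equation} \label{eq:posi}
\sum_{b\geq0}(-u_t)^b\,Z_t(UE^b)\geq\alpha\,Z_t(U).
\end{equation}
\end{lemm}

\begin{proof}
Let $h_0=1$ and $h_n=(\hG G^{n-1})$ for $n\geq1$. Expand each $G$ of the runs as $\hG-E$ and factorize before each $\hG$, as in lemma~\ref{lemm:obs}. This gives
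\begin{equation} \label{eq:runs}
\sum_nh_nu^n=\frac1{\Phi_t(u)},\qquad \sum_nZ(UG^n)\,u^n=\frac1{\Phi_t(u)}\sum_b(-u)^bZ(UE^b).
\end{equation}
By lemma~\ref{lemm:basic}(iii), $h_{n+m}\geq\alpha h_nh_m$. Since $h_1>0$ and $h_n\leq1$, Fekete's lemma shows that the first series has a radius of convergence $u_t\in[1,+\infty)$, and that $\alpha h_n\leq u_t^{-n}$. Hence $\Phi_t$ has no zero of modulus less than $u_t$. It vanishes at $u_t$ by Pringsheim's theorem, and the bound on $h_n$ shows that this zero is simple. Continuity follows from Hurwitz's theorem.

Lemma~\ref{lemm:basic}(iii) also gives $Z(UG^n)\geq\alpha Z(U)h_n$. Dividing the second series of \eqref{eq:runs} by the first one, and letting $u$ increase to $u_t$, we get \eqref{eq:posi}.
\end{proof}

\subsection{The principal part of the system}

Let $\mathcal B$ be the Banach space of complex sequences $(a_b)_{b\geq0}$ with the norm $\sum_b(2u_0)^b|a_b|$. The two shifts are bounded on $\mathcal B$, and the backward shift $(\mathcal Ta)_b=a_{b+1}$ has norm $1/(2u_0)$. Let $\sigma(t)=\exp\int_0^t\gamma'$, and define $\xi(t)=(a,x,y,k)$ by
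\[
a_b=\sigma^bZ(RE^b),\quad x_b=\frac{\sigma^b}\eps Z(CGE^b),\quad y_b=\frac{\sigma^b}\eps Z(YE^b),\quad k=\frac{Z(C)}\eps .
\]
For real $t$, $b\geq1$ and $U\in\{R,Y,CG\}$, lemma~\ref{lemm:basic} gives
\begin{equation} \label{eq:tail}
0\leq Z(UE^b)\leq Z(U)\,(\hG E^{b-1})\leq Z(U)\,M^{b-1}/(b-1)! .
\end{equation}
So $\xi$ is a continuous function with values in $\mathcal B^3\times\mathbb C$.

Insert \eqref{eq:clos1} and \eqref{eq:clos2} in \eqref{eq:R}--\eqref{eq:CG}. The factor $\sigma^b$ removes the terms in $b\gamma'$. By lemma~\ref{lemm:holo}, the sequences $(\sigma^b(BE^b)_t)_b$, for $B\in\{Y,R,\hG\}$, are holomorphic functions of $t$ with values in $\mathcal B$. The system therefore reads
\begin{equation} \label{eq:ode}
\eps\,\dot\xi=(\MM+\EE(t,\eps))\,\xi,\qquad \|\EE(t,\eps)\|\leq M(|t|+\eps),
\end{equation}
where $\EE$ is holomorphic in $t$ on a fixed disc, and
\[
\MM(a,x,y,k)=(rx,\ v_C\mathcal Sa,\ v_Ya,\ v_Ca_0),\qquad \mathcal Sa=a_0\,e-\mathcal Ta .
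\]
Here the rates are taken at time $0$, and $e$ is the sequence $e_b=(\hG E^b)_0$. Since \eqref{eq:ode} is linear, $\xi$ extends holomorphically to the disc.

For $|u|<2u_0$, let $\ell_u(a)=\sum_b(-u)^ba_b$. This is the coordinate of index $0$ of $(1+u\mathcal T)^{-1}a$, and $\Phi_0(u)=1-u\,\ell_u(e)$. Solving the linear equation, one finds that
\[
(1-u\mathcal S)^{-1}a=(1+u\mathcal T)^{-1}\Big(a+\frac{u\,\ell_u(a)}{\Phi_0(u)}\,e\Big)\qquad\mbox{when }\Phi_0(u)\neq0 .
\]
By lemma~\ref{lemm:zero}, the spectral radius of $\mathcal S$ is $1/u_0$, and the resolvent has at $1/u_0$ a simple pole whose residue has rank one. The corresponding left eigenvector is $\ell_{u_0}$. The right eigenvector is $a^*=(1+u_0\mathcal T)^{-1}e$, and $a^*_0=1/u_0\ne0$.

For $\lambda\neq0$, the equation $(\lambda-\MM)(a,x,y,k)=(a^1,x^1,y^1,k^1)$ reduces to
\[
(\lambda^2-rv_C\mathcal S)\,a=\lambda a^1+rx^1,
\]
after which $x$, $y$ and $k$ are explicit. Hence the spectral radius of $\MM$ is $\kappa=\sqrt{rv_C/u_0}$, and $\kappa$ is an isolated and algebraically simple eigenvalue. Its left and right eigenvectors are
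\[
\ell(\xi)=\ell_{u_0}\Big(a+\frac r\kappa x\Big),\qquad \xi^*\ \mbox{proportional to}\ \Big(a^*,\ \frac\kappa ra^*,\ \frac{v_Y}\kappa a^*,\ \frac{v_C}\kappa a_0^*\Big),
\]
and we normalize $\xi^*$ by $\ell(\xi^*)=1$. The rest of the spectrum is a compact subset of $\{|\lambda|\leq\kappa\}$ which avoids $\kappa$, so it lies in $\{\mathrm{Re}\,\lambda<\kappa\}$. Consequently, in operator norm,
\begin{equation} \label{eq:gap}
\ee^{\tau(\MM-\kappa)}\longrightarrow\ell(\cdot)\,\xi^*\qquad\mbox{when }\tau\to+\infty .
\end{equation}

\subsection{Invariant cones}

For $K>0$, let $\mathcal C_K$ be the set of the vectors $\xi\ne0$ such that $\|\xi\|\leq K|\ell(\xi)|$.

\begin{lemm} \label{lemm:start}
There is $K$ such that $\xi(t)\in\mathcal C_K$ for every real $t$ in a fixed neighbourhood of $0$ and every $\eps$.
\end{lemm}

\begin{proof}
By \eqref{eq:tail}, $\|\xi(t)\|\leq M(Z(R)+Z(Y)/\eps)$. On the other hand,
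\[
\ell(\xi(t))=\sum_b(-u_0\sigma(t))^b\Big(Z(RE^b)+\frac r{\kappa\eps}Z(CGE^b)\Big).
\]
By \eqref{eq:tail} again, the function $u\mapsto\sum_b(-u)^bZ(UE^b)/Z(U)$ is Lipschitz near $u_0$, uniformly in $t$ and $\eps$. Since $u_0\sigma(t)-u_t\to0$ when $t\to0$, inequality \eqref{eq:posi} yields, for $t$ near $0$ and every $\eps$,
\[
\ell(\xi(t))\geq\frac\alpha2\Big(Z(R)+\frac r{\kappa\eps}Z(CG)\Big).
\]
Finally, $Z(CG)\geq\alpha Z(Y)$ by lemma~\ref{lemm:basic}(iv).
\end{proof}

\begin{lemm} \label{lemm:cone}
For every $K$, there are $\eta>0$ and $K'$ with the following property. If $d\xi/d\tau=(\MM+\mathcal P(\tau))\xi$ on an interval $[0,\tau_1]$, with $\|\mathcal P\|\leq\eta$ and $\xi(0)\in\mathcal C_K$, then $\xi$ stays in $\mathcal C_{K'}$ on this interval.
\end{lemm}

\begin{proof}
We may assume that $K\geq3\|\xi^*\|$. Suppose that $\ell(\xi(0))=1$ and $\|\xi(0)\|\leq K$. The form $\ell$ equals $1$ on the vector $\ee^{\tau(\MM-\kappa)}\xi(0)$. By \eqref{eq:gap}, the norm of this vector is at most some $K_1$ for all $\tau\geq0$, and at most $K/2$ at some time $\tau_0>0$. Here $K_1$ and $\tau_0$ do not depend on $\xi(0)$. By Gronwall's lemma, $\ee^{-\kappa\tau}\xi(\tau)$ differs from this vector by $O(\eta)$ on $[0,\tau_0]$. For small $\eta$, it follows that $\xi$ stays in $\mathcal C_{2K_1}$ on $[0,\tau_0]$ and is back in $\mathcal C_K$ at time $\tau_0$. One concludes by iteration.
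\end{proof}

\begin{proof}[Proof of proposition~\ref{prop:bounds}]
Take $K$ from lemma~\ref{lemm:start}, then $\eta$ and $K'$ from lemma~\ref{lemm:cone}. Let $t_0>0$ be small and let $t$ be complex with $|t|\leq t_0^2$. Parametrize the segment from $-t_0$ to $t$ as $-t_0+\eps\rho\tau$, where $\tau\geq0$, $|\rho|=1$ and $\rho-1=O(t_0)$. Along this segment, \eqref{eq:ode} becomes
\[
d\xi/d\tau=(\MM+\mathcal P)\xi,\qquad \mathcal P=(\rho-1)\MM+\rho\,\EE,\qquad\|\mathcal P\|\leq M(t_0+\eps).
\]
Fix $t_0$ so that $\|\mathcal P\|\leq\eta$ for all small $\eps$. Then $\xi(t)\in\mathcal C_{K'}$ on the disc $|t|\leq t_0^2$. So $\bar\xi=\xi/\ell(\xi)$ is holomorphic and bounded by $K'$ on this disc, which does not depend on $\eps$. By Cauchy's inequalities, $\bar\xi=\OO(1)$.

Next, \eqref{eq:ode} gives
\[
\eps\,d\bar\xi/dt=(\MM-\kappa)\bar\xi+\EE\bar\xi-\ell(\EE\bar\xi)\,\bar\xi .
\]
At $t=0$, this shows that $(\MM-\kappa)(\bar\xi(0)-\xi^*)=O(\eps)$. Since $\MM-\kappa$ is invertible on the kernel of $\ell$, $\bar\xi(0)$ converges to $\xi^*$. The coordinates $a_0$ and $y_0$ of $\xi^*$ are nonzero, so the ratio of any coordinate of $\xi$ to $a_0$ or to $y_0$ is $\OO(1)$. It remains to note that
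\[
\eps\nu=\frac{a_0}{y_0},\quad p=\frac k{y_0},\quad s=\frac{x_0}{y_0},\quad q=(\hG)-\frac{y_1}{\sigma y_0},\quad g=(\hG)-\frac{a_1}{\sigma a_0}. \qedhere
\]
\end{proof}

\section{Proofs of the identifiability results} \label{sect:proofs}

\subsection{The present rates}

Introduce
\[
I=\frac{zs}{\nu^2},\qquad J=q-1-\frac{zc}\nu,
\]
and the following functions of the rates:
\[
p_*=\frac{v_C}{v_Y},\qquad I_*=\frac{v_Y}r,\qquad J_*=\frac{r'}r\,(1-p_*).
\]

\begin{prop} \label{prop:limits}
For every history, $p-p_*$, $I-I_*$ and $J-J_*$ are $\OO(\eps)$.
\end{prop}

\begin{proof}
We use proposition~\ref{prop:bounds} throughout. Dividing \eqref{eq:nu} by $\nu^2$ gives $rI=v_Y+\OO(\eps)$. Dividing \eqref{eq:p} and \eqref{eq:q} by $\nu$ gives
\[
v_C-v_Yp=\OO(\eps),\qquad g-q=\OO(\eps).
\]
Also, $\psi=\OO(\eps)$. Now \eqref{eq:c} shows that $\nu c=\OO(1)$, hence that $c$ and $\dot c$ are $\OO(\eps)$. Using \eqref{eq:c} a second time, we get
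\[
v_Y\nu c=-s\,\big(r(1-q)+r'(1-p)\big)+\OO(\eps).
\]
Multiplication by $z/(v_Y\nu^2)$, which is $\OO(1)$, yields $zc/\nu=q-1-J_*+\OO(\eps)$.
\end{proof}

Together with lemma~\ref{lemm:obs}, the statement about $I$ proves \eqref{eq:formula}.

The quantities $p_*$, $I_*$ and $J_*$ give $v_C/r$, $v_T/r$ and $r'/r$, and their mirror images give $v_G/r'$ and $v_A/r'$. Since $v_Y+v_R=4$, the six rates $v_x$, $r$ and $r'$ are smooth functions of these quantities. The four rates $w_x$ do not appear in the limits. We recover them from the time derivatives.

\begin{prop} \label{prop:germ}
Under the hypotheses of theorem~\ref{theo:main}, if $\mu_\theta=\mu_{\tilde\theta}$, then $\theta=\tilde\theta$ on some interval $(-t_1,0]$ with $t_1>0$.
\end{prop}

\begin{proof}
Assume the contrary. By analyticity, there are $j\geq0$ and a vector $\delta\neq0$ such that
\[
\theta(t)-\tilde\theta(t)=\delta\,t^j+O(t^{j+1}).
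\]
A tilde refers to the history $\tilde\theta$. We say that a quantity $f$ is \emph{shared} if $f-\tilde f=O(t^{j+1})$, and we then write $[f]$ for the coefficient of $t^j$ in the derivative of $f-\tilde f$. A smooth function of shared quantities is shared, and the bracket obeys the chain rule.

\emph{The ratios are shared.} Since $\mu_\theta=\mu_{\tilde\theta}$, equation \eqref{eq:window} shows that the probability of every word in the four letters is shared. Let $V$ and $W$ be among $Y$, $R$, $C$, $YG$, $CG$ and $RG$, and consider, for fixed $z$,
\[
Z_t(V;z)\,\tilde Z_t(W;z)-\tilde Z_t(V;z)\,Z_t(W;z).
\]
By lemma~\ref{lemm:obs}, each coefficient of this power series in $z$ is $O(t^{j+1})$. By lemma~\ref{lemm:holo}, its sum is $O(t^{j+1})$, locally uniformly in $z$. The function $z(t)$ of \eqref{eq:z} is shared. Hence, for each fixed $\eps$, so are $\nu$, $p$, $q$, $s$ and $g$, and then $c$, $I$ and $J$.

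\emph{Only the rates $w_x$ contribute to $\delta$.} By proposition~\ref{prop:limits}, each Taylor coefficient of $p$, $I$ and $J$ at $t=0$ converges, when $\eps\to0$, to that of $p_*$, $I_*$ and $J_*$. So these three limits are shared, and
\begin{equation} \label{eq:brackets}
[p]\to[p_*],\qquad [J]\to[J_*].
\end{equation}
The same holds for their mirror images. Therefore $v_x$, $r$ and $r'$ are shared. Write $\delta_x$ for the coordinate of $\delta$ which corresponds to $w_x$, and let $\delta_Y=\delta_C+\delta_T$ and $\delta_R=\delta_A+\delta_G$.

\emph{Two linear relations.} Subtract the equations \eqref{eq:z} and \eqref{eq:nu}--\eqref{eq:c} of the two histories. With all quantities evaluated at $t=0$, we get
\begin{gather*}
[z]=z\,\delta_Y,\qquad[\nu]=0,\qquad[p]=\delta_C-p\,\delta_Y,\qquad[q]=(R)\,\delta_G-q\,\delta_R,\\
[c]=-(\delta_Y+\delta_R)\,c-\delta_G\,\frac{(Y)\,\nu-(R)}z .
\end{gather*}
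Since $(Y)+(R)=1$, it follows that
\[
[J]=[q]-\frac{[z]\,c+z\,[c]}\nu=\delta_G-(1+J)\,\delta_R-\frac{(R)\,\delta_G}\nu .
\]
Let $\eps\to0$. Then $\nu\to+\infty$, and \eqref{eq:brackets} gives
\begin{equation} \label{eq:two}
[p_*]=\delta_C-p_*\delta_Y,\qquad[J_*]=-\delta_A-J_*\delta_R .
\end{equation}

\emph{Conclusion.} In case (a), $p_*$ and $J_*$ are constant near $0$ in both histories. So $[p_*]=[J_*]=0$, and \eqref{eq:two} gives $\delta_C=p_*\delta_Y$.

In case (b), both histories satisfy $w_C=p_*w_Y$, and $p_*$ is shared. So again $\delta_C=p_*\delta_Y$, and \eqref{eq:two} gives $[p_*]=0$. Since $r=r'$, we have $J_*=1-p_*$, hence $[J_*]=0$.

In both cases, the mirror image of the relation $\delta_C=p_*\delta_Y$ is $\delta_G=(v_G/v_R)\,\delta_R$, that is, $\delta_A=(v_A/v_R)\,\delta_R$. The second relation of \eqref{eq:two} becomes
\[
(v_A/v_R+J_*)\,\delta_R=0 .
\]
The first factor is positive, so $\delta_R=0$ and $\delta_A=\delta_G=0$. By the mirror symmetry, $\delta_T=\delta_C=0$. Thus $\delta=0$, a contradiction.
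\end{proof}

\subsection{Histories and trees}

\begin{proof}[Proof of theorem~\ref{theo:main}]
Let $t^*$ be the supremum of the times $t$ such that $\theta=\tilde\theta$ on $(-t,0]$, and suppose that $t^*$ is finite. On $[-t^*,0]$, the two histories give the same finite linear equations \eqref{eq:window}, with the same values at time $0$. Solving them backwards, we see that $X(-t^*)$ has the same distribution under both histories. Proposition~\ref{prop:germ}, applied to the histories stopped at time $-t^*$, contradicts the definition of $t^*$.
\end{proof}

\begin{proof}[Proof of theorem~\ref{theo:tree}]
The sequence at a leaf has a step history, which jumps at each vertex above the leaf because the phylogeny is reduced. By theorem~\ref{theo:main}, its distribution determines the rates of the stem, and the list of the rates and lengths of the edges from the root to the leaf. Sister edges have different rates. So the lists of two leaves agree along their common edges and differ at the next entry. The vertices of the tree thus correspond to the initial segments of the lists, and this determines the phylogeny.
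\end{proof}

\section{Consistency and central limit theorem for the estimators} \label{sect:stat}

We prove theorem~\ref{theo:stat}. In this section words are written with the four letters, and $\mu_\theta(W)=(W)_0$. On $\HH_k$, the solution of \eqref{eq:window} at time $0$ is the stationary vector of an irreducible generator multiplied by $k$ matrix exponentials. Hence $\mu_\theta(W)$ is a positive analytic function of $\theta$, which can be computed explicitly.

\subsection{Consistency}

Let $\mu_\obs(W)$ be the number of occurrences of $W$ in the data, divided by $N$, and let
\[
\Delta(\mu,\mu')=\sum_W8^{-|W|}\,|\mu(W)-\mu'(W)| ,
\]
where $|W|$ is the length of $W$. The indicators of the occurrences of $W$ split into $|W|+2$ i.i.d.\ families. So $\mu_\obs(W)-\mu_\theta(W)$ has $L^8$ norm at most $M|W|/\sqrt N$, and $\Delta(\mu_\obs,\mu_\theta)$ has $L^8$ norm at most $M/\sqrt N$. By the Borel-Cantelli lemma, almost surely, $\Delta(\mu_\obs,\mu_\theta)\leq N^{-1/4}$ for large $N$.

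Write the disjoint union of the sets $\HH_k$ as an increasing union of compact sets $\KK_j$, with $\KK_0$ empty. Take the least $j$ such that some $\theta'$ in $\KK_j$ satisfies $\Delta(\mu_\obs,\mu_{\theta'})\leq N^{-1/4}$, and let $\theta_N$ minimize this distance on $\KK_j$. Here and below, ties are broken in a measurable way, and an estimator takes a default value when it is not defined.

Let $j_0$ be the least index such that $\KK_{j_0}$ contains the true history $\theta$. By theorem~\ref{theo:main} and compactness, $\mu_\theta$ is at a positive distance from the image of $\KK_{j_0-1}$. So, almost surely, $j=j_0$ and $\Delta(\mu_{\theta_N},\mu_\theta)\leq2N^{-1/4}$ for large $N$. A continuous injective map on a compact set has a continuous inverse, hence $\theta_N\to\theta$. In particular, $\theta_N$ eventually has the right number of jumps.

The reduced phylogenies on a given set of leaves also form a countable union of compact sets. The same construction applies to them, with theorem~\ref{theo:tree} in place of theorem~\ref{theo:main} and with the maximum of $\Delta$ over the leaves. It uses nothing about the joint distribution of the leaves.

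\subsection{Central limit theorem}

Consider the differentials of the functions $\theta\mapsto\mu_\theta(W)$ on $\HH_k$, near a point where their span has maximal dimension. If this dimension were less than $d$, all these functions would be constant along some curve, by the constant rank theorem. This would contradict theorem~\ref{theo:main}. So there are words $W_1,\dots,W_d$ such that the Jacobian matrix $\nabla F$ of
\[
F(\theta)=(\mu_\theta(W_1),\dots,\mu_\theta(W_d))
\]
is invertible at some point. The set $\HH_k$ is connected, being a convex open set minus finitely many affine subspaces of codimension $9$. By analyticity, $\nabla F$ is invertible outside a closed null set.

When $\theta_N\in\HH_k$, let $F_\obs=(\mu_\obs(W_1),\dots,\mu_\obs(W_d))$. Consider the solutions of $F(\theta')=F_\obs$ in $\HH_k$, and let $\theta'_N$ be the one nearest to $\theta_N$. Choose the sets $\KK_j$ so that each lies in the interior of the next one. With $j$ as above, set $\widehat\theta_N=\theta'_N$ if $\theta'_N$ exists, lies in $\KK_{j+1}$ and satisfies $\Delta(\mu_\obs,\mu_{\theta'_N})\leq N^{-1/5}$. Otherwise set $\widehat\theta_N=\theta_N$. The compactness argument above, applied to $\KK_{j_0+1}$, shows that $\widehat\theta_N\to\theta$ almost surely. This proves (i).

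Assume now that $\nabla F(\theta)$ is invertible. Almost surely, for large $N$, $\theta'_N$ is the image of $F_\obs$ by the local inverse of $F$ at $\theta$, and $\theta'_N-\theta=O(N^{-1/4})$. We check that the test on $\Delta$ is then passed. Couple the clocks of two histories which are at a small distance $\eta$ in $\HH_k$, and use the same clocks to drive the chains $\hX_i$. The letter $X_i(0)$ is determined by the rings of finitely many clocks in $[-\tau,0]$, except with probability at most $M\ee^{-\tau/M}$. These rings differ between the two histories with probability at most $M(1+\tau)\eta$. Taking $\tau$ of order $\log(1/\eta)$ and summing over the sites of each word, we see that the two distributions are at distance $O(\eta\log(1/\eta))$. Hence $\Delta(\mu_\obs,\mu_{\theta'_N})=O(N^{-1/4}\log N)$, and $\widehat\theta_N=\theta'_N$ for large $N$.

Let $H_i$ be the vector of the indicators of $W_1,\dots,W_d$ at position $i$. The sequence $(H_i)$ is bounded, stationary and finitely dependent. By the central limit theorem for such sequences \cite{hr}, $\sqrt N(F_\obs-F(\theta))$ is asymptotically centered normal, with covariance $\Gamma(\theta)=\sum_{i\in\Z}\mathrm{cov}(H_0,H_i)$. This sum is finite, and it is a polynomial in finitely many word probabilities. The delta method gives the convergence in (ii), with
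\begin{equation} \label{eq:cov}
\Sigma(\theta)=\nabla F(\theta)^{-1}\;\Gamma(\theta)\;{}^t\nabla F(\theta)^{-1}.
\end{equation}

It remains to show that $\Gamma$ is positive definite. Suppose that ${}^t\lambda\Gamma\lambda=0$, and let $f_i=\lambda\cdot(H_i-F(\theta))$. We use Gordin's decomposition, see \cite{hh}. Let $\mathcal F_i$ be generated by the $f_j$ with $j\leq i$, and let $g_i=\sum_{j>i}\E(f_j\,|\,\mathcal F_i)$, which is a finite sum. The variables $f_i+g_i-g_{i-1}$ are stationary martingale differences with variance ${}^t\lambda\Gamma\lambda$, so they vanish. The partial sums of $(f_i)$ are therefore almost surely bounded by a constant. Since every word has positive probability, this bound holds for every sequence. So $\lambda\cdot H_0$ has the same mean under all translation invariant distributions, and $\lambda\cdot F$ is constant. As $\nabla F(\theta)$ is invertible, $\lambda=0$. This completes the proof of theorem~\ref{theo:stat}.

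\appendix

\section{Histories which cannot be distinguished}

If all ten rates may vary continuously, the conclusion of theorem~\ref{theo:main} fails.

\begin{prop} \label{prop:gauge}
For every history $\theta$, there are infinitely many histories $\tilde\theta$ such that $\mu_{\tilde\theta}=\mu_\theta$.
\end{prop}

\begin{proof}
Choose an interval $[t_1,t_2]$ on which $\theta$ is analytic. Let $f(t)=\eta\,(t-t_1)^2(t_2-t)^2$ on this interval and $f=0$ elsewhere, with $\eta$ small. Define
\[
\tilde r=r+f,\qquad\tilde r'=r'-f,\qquad \lambda_C=r'/\tilde r',\qquad \lambda_G=r/\tilde r .
\]
For $x\in\{C,G\}$, let $\tilde v_x=\lambda_xv_x$ and $\tilde w_x=\lambda_xw_x$. The other rates are fixed by
\[
\tilde v_Y=v_Y,\quad\tilde v_R=v_R,\quad\tilde w_Y=w_Y-\dot\lambda_C/\lambda_C,\quad\tilde w_R=w_R-\dot\lambda_G/\lambda_G .
\]
For small $\eta$, this defines a history.

Write \eqref{eq:window} in the basis of the words in $Y$, $R$, $C$ and $G$ which neither begin with $G$ nor end with $C$. The generator acts on each site by the rules \eqref{eq:rules}, and on each bond by
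\[
CR\mapsto-r\,CG,\qquad YG\mapsto-r'\,CG,\qquad CG\mapsto-(r+r')\,CG,
\]
the other pairs being sent to $0$. Multiply $(W)_t$ by $\lambda_C(t)^m\lambda_G(t)^n$, where $m$ and $n$ are the numbers of symbols $C$ and $G$ in $W$. The new quantities obey the same rules with the rates $\tilde\theta$. For the last rule, this uses $\tilde r+\tilde r'=r+r'$. They coincide with the word probabilities of $\tilde\theta$ up to time $t_1$, hence at all times. Since $\lambda_C(0)=\lambda_G(0)=1$, we get $\mu_{\tilde\theta}=\mu_\theta$.
\end{proof}

\end{document}
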